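# The Memory Cost of Fully Dynamic Facility Location without a Distance Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen-Addad, Hjuler, Parotsidis, Saulpic and Schwiegelshohn [NeurIPS'19] maintain a constant factor approximation for metric facility location with nearly optimal update time and recourse. In their model each update carries a row of the distance matrix, and the matrix is stored. We ask how much of it must be remembered.

Let $n^*$ bound the number of simultaneously present points. Suppose that opening costs are uniform, that the stream is oblivious and of polynomial length, and that the output is the set of open facilities. If a deletion only names the deleted point, the memory needed for an $\alpha$-approximation with failure probability $\delta$ is

$$(n^*)^{1+\Theta(\lambda/\alpha^2)},\qquad \lambda=\min\{\alpha,\log(1/\delta)\},$$

up to polylogarithmic factors. This holds for $\alpha$ between a large constant and $\log n^*$, and for $1/n^*\le\delta\le1/2$. With near-linear memory, the best ratio is therefore $\Theta(\sqrt{\log n^*/\log\log n^*})$ with constant probability and $\Theta(\log n^*/\log\log n^*)$ with high probability.

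If a deletion instead repeats the row of the deleted point, near-linear memory suffices for a constant ratio with high probability. Both of our algorithms have $\widetilde O(n^*)$ update time and constant recourse, amortized and in expectation. For deletions without rows, we also determine the order of the memory exponent for $k$-median and $k$-means.

## 1 Introduction

A dynamic clustering algorithm maintains a set of centers while points are inserted and deleted. It is usually judged by the cost of its solution, by its update time, and by its *recourse*, the number of changes it makes to the centers. For a set $X$ of points in a metric space and centers $S\subseteq X$, the costs we consider are

$$C(X,S)=f\cdot|S|+\sum_{x\in X}d(x,S),\qquad C_p(X,S)=\sum_{x\in X}d(x,S)^p .$$

The first is facility location with opening cost $f$. The second, subject to $|S|\le k$, is $k$-median for $p=1$ and $k$-means for $p=2$.

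Cohen-Addad et al. [7] obtain a constant ratio for facility location with $O(n^*\log n^*)$ update time and constant amortized recourse. The time is nearly optimal, since a point of a general metric is described by its distances to the other points. Storing these descriptions takes quadratic memory, which is far more than one update or one solution occupies. Yet a discarded distance may become decisive once the points around it have been deleted.

The input format of [7] has a feature that looks redundant: the row of a point accompanies its deletion as well as its insertion. An algorithm that stores the matrix learns nothing from the second copy. We show that this copy decides whether near-linear memory is possible at a constant ratio. Call a deletion *annotated* if it repeats the row, and *plain* if it only names the point.

### 1.1 Our Contribution

Let $\lambda=\min\{\alpha,\log(1/\delta)\}$, where $\alpha$ is the ratio and $\delta\le1/2$ is the probability of exceeding it at a given time.

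- **A lower bound for plain deletions** (Theorem 3.1). Facility location needs $(n^*)^{1+\Omega(\lambda/\alpha^2)}/\alpha^{O(1)}$ bits, even with unlimited time and recourse.

- **A matching algorithm** (Theorem 2.1). For $\alpha$ above an absolute constant, $\widetilde O((n^*)^{1+O(\lambda/\alpha^2)})$ bits suffice against an oblivious adversary. The expected amortized update time is $\widetilde O(n^*)$ and the expected amortized recourse is $O(1)$.

- **Near-linear memory for annotated deletions** (Theorem 2.2). With the input format of [7], a constant ratio with high probability needs only $\widetilde O(n^*)$ bits against an oblivious adversary. Time and recourse are as above.

- **$k$-median and $k$-means** (Theorem 4.1). For plain deletions, $2\le k\le n^*/2$, failure probability at most $1/4$ and polynomial aspect ratio, the exponent is $1+\Theta(\alpha^{-1/p})$ for large $\alpha$. This result concerns memory only.

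The exponent $1/\alpha^2$ may be unexpected, because storing distances within a factor $s$ takes $(n^*)^{1+\Theta(1/s)}$ bits. The reason is that distances known within a factor $s$ suffice to choose facilities within a factor $O(\sqrt{s\log(1/\delta)})$. Our lower bound shows that both the square root and the dependence on $\delta$ are necessary.

As in [7], the output is a set of centers and each point pays its distance to the nearest one. The algorithm need not know which center that is. Unlike the algorithm of [7], ours are not claimed to withstand adaptive adversaries. We also leave open the memory needed for $k$-median with annotated deletions.

### 1.2 Related Work

**Dynamic clustering.** Work after [7] treats non-uniform opening costs [6, 14], and obtains $\widetilde O(k)$ update time with polylogarithmic recourse for $k$-median [5], recently in the worst case [12]. These algorithms can look up distances again whenever they need them. The lower bounds of [13] count such queries. Streaming algorithms for Euclidean facility location [8] estimate the cost and compute distances from coordinates. We know of no earlier trade-off between memory and ratio for facility location when distances are available only in the updates.

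**Spanners and distance oracles.** The natural baseline keeps a spanner of all distances seen [2, 4, 10]. Over $n$ updates it gives ratio $O(\alpha)$ with $\widetilde O(n^{1+1/\alpha})$ memory. Our results show that this exponent has the right order for high-probability guarantees, but not for constant-probability ones.

Hiding bits in a graph of large girth is the standard lower bound for distance oracles [19], and Theorem 4.1 adapts it directly. Theorem 3.1 needs more, since a facility location algorithm can hedge by opening random points and then errs only rarely.

**Techniques we borrow.** Our distance labels adapt the streaming spanners of Baswana [4] and Elkin [10], and are analysed with the exponential shifts of [11, 17]. The radii in Section 2 are those of Mettu and Plaxton [15], estimated by sampling as in [3]. The selection of disjoint neighborhoods follows [18], and an opening rule based on similar local statistics appears in [9]. Sketching neighborhoods linearly follows [1]. Opening points with probability proportional to a distance is due to Meyerson [16]. Periodic recomputation with substitute centers comes from [7].

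### 1.3 Preliminaries

The metric and a sequence of $n$ updates are fixed in advance and hidden from the algorithm. Let $X^t$ be the set of points present at time $t$, with $|X^t|\le n^*$ and $2\le n^*\le n$. The algorithm knows $n$ and $n^*$. Identifiers have $O(\log n)$ bits, and a reinserted point counts as new.

An insertion or an annotated deletion reveals the distances from its point to all present points. There is no other access to the metric. We write $\mathrm{OPT}^t$ for the optimal cost on $X^t$. Logarithms are binary, and $\widetilde O$ hides factors polylogarithmic in $n/\delta$.

Our algorithms stop when a low-probability event would break a resource bound. This counts toward the failure probability.

For a sum $Z$ of independent indicators with mean $\mu$, we use

$$\Pr[Z\ge 2\mu+z]\le e^{-z},\qquad \Pr[Z\le\mu/2]\le e^{-\mu/8}.\tag{1}$$

**Roadmap.** Section 2 gives both algorithms for facility location. Section 3 proves the lower bound and can be read independently. Section 4 treats $k$-median and $k$-means.

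## 2 Dynamic Facility Location in Small Memory

This section proves two theorems.

**Theorem 2.1.** *There is a constant $\alpha_0$ such that the following holds for all $\alpha\ge\alpha_0$ and $0<\delta\le1/2$. On an oblivious stream with plain deletions, a randomized algorithm maintains $S^t\subseteq X^t$ such that:*

- *it uses $\widetilde O((n^*)^{1+O(\lambda/\alpha^2)})$ bits, where $\lambda=\min\{\alpha,\log(1/\delta)\}$;*
- *for each $t$, $C(X^t,S^t)\le\alpha\cdot \mathrm{OPT}^t$ with probability at least $1-\delta$;*
- *its expected amortized update time is $\widetilde O(n^*)$ and its expected total recourse is $O(n)$.*

**Theorem 2.2.** *On an oblivious stream with annotated deletions, the last two guarantees hold with $\alpha=O(1)$ using $\widetilde O(n^*)$ bits.*

Both algorithms group the points using estimated distances and a virtual opening cost $F$. We describe this common part first. Suppose that, for some $s\ge1$, the estimates $\hat d$ between present points satisfy $\hat d(x,x)=0$ and

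$$d(x,y)\le\hat d(x,y),\qquad \min\{\hat d(x,y),F\}\le s\cdot d(x,y)+F/n^*.\tag{2}$$

They need not satisfy the triangle inequality.

**Grouping the points.** Let $J=\lfloor\log n^*\rfloor$ and $L=\Theta(\log(n/\delta))$. On insertion, a point receives $L$ *tickets*. Each ticket independently gets a level in $\{1,\dots,J\}$, which is at least $j$ with probability $2^{1-j}$. The levels are independent of $\hat d$.

For a point $x$ of the current set $X$, define the following.

- The ball $B_j(x)$ is $\{y\in X:\hat d(x,y)\le F/2^j\}$.
- The index $j(x)$ is the largest $j$ such that the points of $B_j(x)$ own at least $L$ tickets of level at least $j$. It exists because $j=1$ qualifies. Any $L$ such tickets form the *bundle* of $x$. Put $\rho_x=F/2^{j(x)}$.
- The index $j^*(x)$ is the largest $j\le J$ such that $j=1$ or $|B_j(x)|\ge2^j$. Put $R_x=F/2^{j^*(x)}$. These values do not depend on the tickets and are used only in the analysis.

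Process the points by increasing $\rho_x$, applying the first rule that fits.

1. If the bundle of $x$ has a ticket whose owner $y$ satisfies $\rho_y<\rho_x$, put $x$ in the group of $y$.
2. If the bundle of $x$ shares a ticket with the bundle of a group's founder, put $x$ in that group.
3. Otherwise $x$ founds a new group.

Let $g$ be the number of groups, and let $K=g+\sum_x\rho_x/F$.

**Lemma 2.3.** *Every $x$ is within distance $2\rho_x$ of the founder of its group. With probability at least $1-\delta/4$, we have $K\le1+5\sum_xR_x/F$ at all times and for all choices of bundles.*

*Proof.* Under rule 1, induction bounds the distance by $\rho_x+2\rho_y\le2\rho_x$. Under rule 2 with founder $c$, the owner of the shared ticket gives the bound $\rho_x+\rho_c\le2\rho_x$.

If $j^*(x)>1$, the points of $B_{j^*(x)}(x)$ own at least $2L$ tickets of level at least $j^*(x)$ in expectation. By (1), $\rho_x\le R_x$ except with probability $e^{-L/4}$.

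Call a ticket of $y$ *high* if its level is at least $j^*(y)$. The expected number of high tickets is $2L\sum_yR_y/F$. So there are at most $L+4L\sum_yR_y/F$ of them, except with probability $e^{-L}$. By a union bound, all these events hold at all times with probability at least $1-\delta/4$.

The bundles of founders are disjoint. A ticket of $y$ in the bundle of a founder $x$ has level at least $j(x)\ge j(y)\ge j^*(y)$, so it is high. Hence $g\le1+4\sum_yR_y/F$. Adding $\sum_x\rho_x/F\le\sum_xR_x/F$ gives the claim. $\square$

**Lemma 2.4.** *For every $O\subseteq X$ and every point $c$ of the metric, $\sum_{x\in O}R_x\le7F+6s\sum_{x\in O}d(x,c)$.*

*Proof.* Assume $O\ne\emptyset$. Put $u_x=s\cdot d(x,c)+F/(2n^*)$, and let $\bar u$ be its average over $O$. At least half the points $y\in O$ have $u_y\le2\bar u$.

Fix $x\in O$. Let $\rho=F/2^j$, with $j\in\mathbb Z$, be the smallest number of this form that is at least $u_x+2\bar u+2F/|O|$. If $j\le0$, then $R_x\le\rho$ trivially. Otherwise (2) puts all the points $y$ above in $B_j(x)$. Then $|B_j(x)|\ge|O|/2\ge2^j$, and again $R_x\le\rho$.

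Thus $R_x\le2u_x+4\bar u+4F/|O|$. Summing over $O$ gives at most $6\sum_xu_x+4F$, and the lemma follows from $|O|\le n^*$. $\square$

**Maintaining the groups.** We divide time into periods. A period that starts at time $t_0$ computes the groups of $X^{t_0}$ and covers the times $t_0,\dots,t_0+\lfloor K/5\rfloor$.

At time $t$, the set $T^t$ contains all present points inserted after $t_0$. It also contains, from each group that still has a member, the surviving member with the smallest $\rho$, with ties broken by identifier. Put $w_x=4\rho_x$ for $x\in X^{t_0}$ and $w_x=0$ for later points. By Lemma 2.3, $d(x,T^t)\le w_x$ for all $x\in X^t$.

**Lemma 2.5.** *Assume the event of Lemma 2.3 and $X^t\neq\emptyset$. If an optimal solution for $X^t$ has $k^*$ facilities and connection cost $C^*$, then*

$$|T^t|+\sum_{x\in X^t}w_x/F\le360\,(k^*+sC^*/F).$$

*Proof.* Apply Lemma 2.4 at time $t_0$ to the intersection of each optimal cluster with $X^{t_0}$. At most $K/5$ points of $X^{t_0}$ have been deleted, and each has $R_x\le F/2$. Therefore

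$$K\le1+35k^*+30sC^*/F+K/2 .$$

Since $k^*\ge1$, this gives $K\le72(k^*+sC^*/F)$. The left side of the lemma is at most $4K+K/5\le5K$. $\square$

The sets $T^t$ have total recourse $O(n)$. Indeed, an update within a period opens at most one center. The start of a period opens at most $K$ centers, and a completed period has length at least $K/5$. The start of the last period opens at most $n$. Finally, closings never outnumber openings.

**Annotated deletions.** Here we can find bundles for the exact distances without storing those distances.

*Proof of Theorem 2.2.* Take $\hat d=d$, $s=1$ and $F=f$, and output $T^t$. By Lemma 2.5 its cost is at most $360\cdot\mathrm{OPT}^t$.

For a present point $x$ and $i,j\le J$, let $W(x,j,i)$ be the set of tickets of level at least $i$ owned by points of $B_j(x)$. Name the tickets by distinct elements of a prime field of size between $10nL$ and $20nL$. We store the size of each set $W(x,j,i)$ and the first $9L$ power sums of its elements. This takes $\widetilde O(n^*)$ bits in total.

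The row of an inserted or deleted point tells us exactly which sets gain or lose its tickets. It also determines the sets of a new point. So all sums can be updated in $\widetilde O(n^*)$ time. A set of size at most $9L$ can be recovered in expected $\widetilde O(1)$ time, by Newton's identities and root finding.

The stored sizes determine $j=j(x)$. It remains to find a bundle.

- If $|B_j(x)|=1$, then $W(x,j,j)$ has $L$ elements and can be recovered.
- Otherwise let $i=\lfloor\log|B_j(x)|\rfloor$. The expected size of $W(x,j,i)$ lies in $[2L,4L)$. By (1) and a union bound over all times, points and indices $j$, its size lies in $[L,9L]$, except with total probability $\delta/4$. If $i\ge j$, this set contains a bundle. If $i<j$, its subset $W(x,j,j)$ does.

Thus the groups can be computed in expected $\widetilde O(n^*)$ time. $\square$

**Plain deletions.** We can no longer tell which sums a deleted point contributed to. Instead we store approximate distances, in a form that lets us erase a point without affecting the other pairs.

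**Lemma 2.6.** *Let $r>0$ and let $1\le\kappa\le\lceil\log n^*\rceil$ be an integer. Under plain deletions, a data structure with $\widetilde O((n^*)^{1+1/\kappa})$ bits can classify pairs of present points as near or far, so that pairs within distance $r$ are near, and near pairs are within distance $8\kappa r$. Updates take $\widetilde O(n^*)$ time and queries take $\widetilde O(1)$ time. It stops with probability at most $(\delta/n)^c$, for any desired constant $c$.*

*Proof.* Number the points in order of insertion, using binary strings of equal length. For each prefix $\omega$, let $U_\omega$ consist of the points whose number starts with $\omega0$ and that are present when the first point starting with $\omega1$ arrives. Then $|U_\omega|\le n^*$. Every pair of present points has the form $(u,v)$, with $u\in U_\omega$ and $v$ starting with $\omega1$, for exactly one $\omega$. Each point takes part in $O(\log n)$ prefixes. We describe the structure for one prefix.

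Let $\beta=\ln(2n^*)/(2\kappa)$. Each $u\in U_\omega$ draws an exponential variable $E_u$ of rate $\beta$, conditioned on $E_u<2\kappa$. The joint conditioning event has probability at least $1/2$. Put $\sigma_u=\lfloor E_u\rfloor$. The point $u$ keeps a *height* $h(u)$, initially $\sigma_u$, and a *leader*, initially itself. It also keeps the list $A(u)$ of all leaders it has had.

When a point $v$ starting with $\omega1$ arrives, let $N_v$ be the set of present points of $U_\omega$ within distance $r$ of $v$. If $N_v\ne\emptyset$, let $z\in N_v$ have the maximum height $H$. Each $u\in N_v$ with $h(u)<H-1$ takes the height $H-1$ and the leader of $z$. Then $v$ stores the set $A'(v)$ of current leaders of the points of $N_v$.

A pair $(u,v)$ is near if $A(u)\cap A'(v)\ne\emptyset$. A deletion erases the lists of the deleted point. Its name may remain in other lists.

*Correctness.* A pair within distance $r$ is near by construction. If $c$ is the leader of $u$, induction gives $d(u,c)\le2r(\sigma_c-h(u))\le2r(2\kappa-1)$. Hence a near pair has distance at most $4r(2\kappa-1)+r\le8\kappa r$.

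*List sizes.* Each change of leader increases the height, so $|A(u)|\le2\kappa$.

To bound $|A'(v)|$, define $\gamma(c,u)$ for $c,u\in U_\omega$. Initially it is $0$ if $c=u$ and $\infty$ otherwise. At each arrival $v$, for all $u\in N_v$, replace it by

$$\min\Big\{\gamma(c,u),\,1+\min_{u'\in N_v}\gamma(c,u')\Big\}.$$

These numbers do not depend on the random choices. By induction, $h(u)=\max_c(\sigma_c-\gamma(c,u))$, and the leader of $u$ attains the maximum.

Fix $v$, and let $\gamma_c=\min_{u\in N_v}\gamma(c,u)$ just before $v$ arrives. Then $H=\max_c(\sigma_c-\gamma_c)$, and each $c\in A'(v)$ has $\sigma_c-\gamma_c\ge H-1$. So for each $c\in A'(v)$, the value $E_c-\gamma_c$ is within $2$ of the largest such value.

Consider unconditioned exponentials, and fix the $i$-th largest value and the indices of the $i-1$ larger ones. By memorylessness, each larger value independently exceeds the $i$-th by more than $2$ with probability at least $e^{-2\beta}=(2n^*)^{-1/\kappa}$. Restoring the conditioning at most doubles probabilities, so

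$$\Pr[|A'(v)|\ge i]\le2\big(1-(2n^*)^{-1/\kappa}\big)^{i-1}.$$

We stop if some list exceeds $O((n^*)^{1/\kappa}\log(n/\delta))$ entries, and a union bound gives the stated probability. An insertion scans each present point a constant number of times. A query makes at most $2\kappa$ dictionary lookups. $\square$

Using such estimates directly would lose their full error $s$. The next lemma shows that sampling makes the connection cost independent of the quality of the estimates. Overestimates only increase the number of sampled facilities.

**Lemma 2.7.** *Let $T\subseteq X$, and let $w_x\ge d(x,T)$ for all $x\in X$. Form $Q$ by including each $x$ independently with probability $\min\{1,w_x/F\}$. Fix any solution with $k^*$ facilities and connection cost $C^*$. For every $z>0$, with probability at least $1-e^{-z}$,*

$$\sum_{x\in X}d(x,T\cup Q)\le3C^*+4F(k^*+z).$$

*Proof.* Consider a nonempty cluster $O$ of the fixed solution, with center $c$ and average distance $\bar d$. Its *core* consists of its points within $2\bar d$ of $c$, and has at least $|O|/2$ points. Let $w_O$ be the minimum of $w$ over the core.

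If $Q$ meets the core, each $x\in O$ pays at most $d(x,c)+2\bar d$. Otherwise, going through the core point that attains $w_O$, it pays at most $d(x,c)+2\bar d+w_O$. The second case has probability at most $e^{-v_O}$, where $v_O=|O|w_O/(2F)$.

Let $\xi_O=v_O$ in the second case and $\xi_O=0$ in the first. The total connection cost is at most $3C^*+2F\sum_O\xi_O$. The variables $\xi_O$ are independent, and each is stochastically dominated by an exponential variable of mean $1$. Hence $\mathbb E[e^{\xi_O/2}]\le2$, and

$$\Pr\Big[\sum_O\xi_O>2(k^*+z)\Big]\le2^{k^*}e^{-k^*-z}\le e^{-z}.\qquad\square$$

*Proof of Theorem 2.1.* Let $s$ be a positive multiple of $16$, and put $\kappa=\min\{s/16,\lceil\log n^*\rceil\}$. Run Lemma 2.6 for the radii $r=2^iF/(sn^*)$ with $0\le i\le\lceil\log n^*\rceil$, with total stopping probability at most $\delta/8$. For $x\ne y$, let $\hat d(x,y)$ be $8\kappa$ times the smallest radius at which the pair is near, or $\infty$ if there is none. This satisfies (2).

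*Cost.* Write $\ell=\log(1/\delta)$. If $\ell>s$, take $F=f$ and output $T^t$. Lemma 2.5 gives ratio $360s$.

If $\ell\le s$, take $F=f\sqrt{s/\ell}$. At the start of each period, sample $Q$ as in Lemma 2.7, and output $S^t=T^t\cup(Q\cap X^t)$. Neither the stream nor the periods depend on these coins, so Lemma 2.7 applies to $X^t$ at every fixed time.

Take $z=\ln(4/\delta)=O(\ell)$. By (1), $|Q\cap X^t|\le2\sum_{x\in X^t}w_x/F+z$, except with probability $\delta/4$. Together with Lemmas 2.5 and 2.7, this bounds the cost by

$$720f\Big(k^*+\frac{sC^*}{F}\Big)+zf+3C^*+4F(k^*+z)=O(\sqrt{s\ell})\cdot(fk^*+C^*).$$

In both cases the ratio is at most $c_0\min\{s,\sqrt{s\ell}\}$ for an absolute constant $c_0\ge1$. Choose $s=16\lfloor\alpha^2/(16c_0^2\lambda)\rfloor$, which is positive when $\alpha\ge16c_0^2$. The ratio is then at most $\alpha$, and the memory is as claimed.

*Recourse.* Sampling opens at most $4K$ further centers per period in expectation, and never more than $n$ in the last period. The expected total remains $O(n)$.

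*Time.* By (1), except with probability $\delta/8$, there are at most $5Ln^*/2^j$ tickets of level at least $j$, for all $j$ and at all times. We stop if this fails.

To find the bundle of $x$, try $j=J,J-1,\dots$, and test the owners of the tickets of level at least $j$. This takes $\widetilde O(n^*\rho_x/F)$ time. A period therefore starts in $\widetilde O(n^*(K+1))$ time, which is $\widetilde O(n^*)$ per update of a completed period. The last period has $K=O(n)$.

The failure probabilities add up to at most $\delta$. $\square$

## 3 A Matching Lower Bound

We now show that the exponent in Theorem 2.1 has the right order.

**Theorem 3.1.** *There is a constant $c>0$ such that the following holds for all $N$, all $\alpha\ge1$ and all $0\le\delta\le1/2$. Let $\lambda=\min\{\alpha,\log(1/\delta)\}$. Suppose that, after any $N$ insertions followed by plain deletions, an algorithm outputs an $\alpha$-approximation for facility location with probability at least $1-\delta$. Then it uses at least*

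$$c\,N^{1+\lambda/(145\alpha^2)}/\alpha^6-6$$

*bits of memory.*

The bound holds even if random bits are free, and even if memory is limited only between the last insertion and the first deletion.

We pack many independent instances into one metric, each consisting of a large cluster and a small hidden one. The deletions then select a random part of one instance. An algorithm that knows nothing about that instance must find the small cluster by chance.

**Packing the instances.** The *incidence graph* of a hypergraph joins each hyperedge to its vertices.

**Lemma 3.2.** *For integers $q,s\ge2$, there is a $q$-uniform hypergraph on $N$ vertices with at least $\lfloor N^{1+1/s}/(8q^2)\rfloor$ hyperedges whose incidence graph has no cycle of length at most $2s$.*

*Proof.* Let $D=\lfloor(N/2)^{1/s}/q\rfloor$. If $D=0$, then $\lfloor N/q\rfloor$ disjoint hyperedges suffice.

Otherwise, repeatedly add a hyperedge on $q$ vertices that have degree less than $D$ and are pairwise at least $s$ hyperedges apart. This creates no cycle of length at most $2s$.

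At most $(Dq)^{s-1}$ vertices lie within $s-1$ hyperedges of any vertex. So when the process stops, at most $q(Dq)^{s-1}\le N/2$ vertices have degree less than $D$. There are then at least $DN/(2q)\ge N^{1+1/s}/(8q^2)$ hyperedges. $\square$

Give each hyperedge $e$ its own coloring $\chi_e:e\to\{\text{red},\text{blue}\}$. Join two vertices if some hyperedge contains both and gives them the same color. Let $d$ be the shortest-path distance in this graph, capped at $s$. This is a metric.

**Lemma 3.3.** *Distinct $u,v\in e$ have $d(u,v)=1$ if $\chi_e(u)=\chi_e(v)$, and $d(u,v)=s$ otherwise.*

*Proof.* Suppose the colors differ and a shortest path from $u$ to $v$ has $h<s$ edges. Consecutive edges come from different hyperedges, since otherwise the path could be shortened. The path thus gives a non-backtracking walk of length $2h$ in the incidence graph, different from the walk $u,e,v$. Two such walks with the same endpoints contain a cycle of length at most $2h+2\le2s$, a contradiction. $\square$

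**The hard distribution.** Set

$$\theta=\frac{\lambda}{12\alpha},\qquad s=\Big\lceil\frac{144\alpha^2}{\lambda}\Big\rceil,\qquad y=\lceil5000\alpha\rceil,\qquad b=\Big\lceil\frac{10^4y}{\theta}\Big\rceil,\qquad f=y.$$

Take the hypergraph of Lemma 3.2 with $q=yb=O(\alpha^3)$, and let $m$ be its number of hyperedges. In each hyperedge, color each vertex red independently with probability $\theta$. Split each hyperedge into $y$ fixed blocks of size $b$. A *transversal* contains one vertex from each block.

The stream inserts all $N$ points. It then picks a uniform hyperedge $e$ and a uniform transversal $Y$ of $e$, and deletes the points outside $Y$ in a fixed order.

A set $S\subseteq Y$ *fails* if it is not an $\alpha$-approximation for $Y$. By Lemma 3.3, this depends only on the colors that $\chi_e$ gives to $Y$. Put $\pi=0.98\cdot2^{-\lambda/2}$.

**Lemma 3.4.** *Every fixed $S\subseteq Y$ fails with probability at least $\pi$.*

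*Proof.* Opening one point of each color that occurs in $Y$ costs at most $2f+y=3f$. So $S$ always fails if it is empty or has more than $3\alpha$ points.

Otherwise, $S$ is entirely blue with probability at least $(1-\theta)^{3\alpha}\ge4^{-3\alpha\theta}=2^{-\lambda/2}$. Independently, the number of red points in $Y\setminus S$ has mean at least $\theta y/2\ge200$. By Chebyshev's inequality, it is at least $\theta y/4$ with probability at least $0.98$. When both events occur, $S$ costs more than $s\theta y/4\ge3\alpha f$. $\square$

When $\lambda$ is large, failure is rare, and an algorithm might try to remember just the exceptional colorings. The random transversal prevents this: almost every coloring causes failure on close to a $\pi$ fraction of the transversals, or more.

**Lemma 3.5.** *Fix a hyperedge $e$ and a rule that assigns a set $S(Y)\subseteq Y$ to each transversal. With probability at least $0.98$ over $\chi_e$, the rule fails on at least a $0.9\pi$ fraction of the transversals.*

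*Proof.* Let $\mathcal A_Y$ be the event that $S(Y)$ fails, and put

$$Z=\mathbb E_Y\big[\mathbf 1_{\mathcal A_Y}/\Pr[\mathcal A_Y]\big].$$

Then $\mathbb E[Z]=1$.

The events $\mathcal A_Y$ and $\mathcal A_{Y'}$ are independent given the colors on $Y\cap Y'$. Each coloring of this intersection has probability at least $\theta^{|Y\cap Y'|}$. Conditioning on it therefore increases the probability of $\mathcal A_{Y'}$ by a factor of at most $\theta^{-|Y\cap Y'|}$. It follows that

$$\Pr[\mathcal A_Y\cap\mathcal A_{Y'}]\le\theta^{-|Y\cap Y'|}\Pr[\mathcal A_Y]\Pr[\mathcal A_{Y'}].$$

Two independent transversals agree in each block with probability $1/b$, so

$$\mathbb E[Z^2]\le\Big(1+\frac1{\theta b}\Big)^y\le1+2\cdot10^{-4}.$$

Chebyshev's inequality gives $\Pr[Z<0.9]\le0.02$. By Lemma 3.4, the fraction of failing transversals is at least $\pi Z$. $\square$

*Proof of Theorem 3.1.* Fix the random bits of the algorithm so that it fails with probability at most $\delta$ on our distribution. Suppose it has at most $2^M$ states after the insertions, with $M\le m/200-5$.

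Each state determines a rule $Y\mapsto S(Y)$ on every hyperedge. Given the colorings, call a hyperedge *easy* for a state if that rule fails on less than a $0.9\pi$ fraction of its transversals.

For a fixed state, the hyperedges are easy independently, each with probability at most $0.02$. By Hoeffding's inequality, more than $0.07m$ are easy with probability at most $e^{-m/200}$. By a union bound, with probability at least $31/32$ no state has more than $0.07m$ easy hyperedges. This includes the state that the algorithm actually reaches.

Since $\lambda\ge1$, the failure probability is at least

$$\tfrac{31}{32}\cdot0.93\cdot0.9\,\pi>0.79\cdot2^{-\lambda/2}>2^{-\lambda}\ge\delta,$$

a contradiction. Hence $M>m/200-5$. The theorem follows from Lemma 3.2, using $q=O(\alpha^3)$ and $s\le145\alpha^2/\lambda$. $\square$

Solving $(n^*)^{\lambda/\alpha^2}=\operatorname{polylog}n^*$ in Theorems 2.1 and 3.1 gives the following.

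**Corollary 3.6.** *Consider oblivious streams of polynomial length with plain deletions, and algorithms with $n^*\operatorname{polylog}n^*$ bits. The best ratio for facility location is $\Theta(\sqrt{\log n^*/\log\log n^*})$ for $\delta=1/2$, and $\Theta(\log n^*/\log\log n^*)$ for $\delta=1/n^*$.*

## 4 Dynamic $k$-Median and $k$-Means

Lemma 2.7 compensates for uncertain distances by opening extra facilities. With a fixed number of centers this is impossible, and the square-root saving disappears.

**Theorem 4.1.** *Let $p\ge1$ be fixed, let $2\le k\le n^*/2$, and let $0<\delta\le1/4$. Consider oblivious streams with plain deletions and nonzero distances in $[1,\mathrm{poly}(n^*)]$. For $16^p\le\alpha\le(\log n^*)^p$, an $\alpha$-approximation of $C_p$ with failure probability $\delta$ can be maintained with $\widetilde O((n^*)^{1+32/\alpha^{1/p}})$ bits, and requires $\Omega((n^*)^{1+1/(2\alpha^{1/p})})$ bits.*

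*Proof.* For the upper bound, run Lemma 2.6 with $\kappa=\lfloor\alpha^{1/p}/16\rfloor$ at the radii $1,2,4,\dots$. This gives estimates with $d\le\hat d\le16\kappa d$. A set of at most $k$ present points that minimizes the estimated cost has ratio at most $(16\kappa)^p\le\alpha$. Exhaustive search finds one within the memory bound.

For the lower bound, apply Lemma 3.2 on $n^*-k+2$ vertices, with $q=3$ and $s=\lfloor\alpha^{1/p}\rfloor+1$. Let $m$ be the number of hyperedges. In each hyperedge, color one uniformly random vertex red and the other two blue. Add $k-2$ points at distance $s$ from all others. Insert all points, and then delete everything except the added points and one random hyperedge.

Now $k+1$ points remain, and the optimum is $1$. A solution that omits a point other than a blue one costs at least $s^p>\alpha$. So a fixed memory state fails on the hyperedges independently, each with probability at least $1/3$. By Hoeffding's inequality, it fails on fewer than $0.3m$ of them with probability at most $e^{-m/450}$.

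If the memory has at most $m/450-5$ bits, a union bound over states gives failure probability at least $0.3\cdot31/32>1/4$. Hence $\Omega(m)$ bits are needed, and $s\le2\alpha^{1/p}$ gives the stated bound. $\square$

## References

[1] K. J. Ahn, S. Guha, A. McGregor. Analyzing graph structure via linear measurements. SODA 2012.

[2] I. Althöfer, G. Das, D. Dobkin, D. Joseph, J. Soares. On sparse spanners of weighted graphs. Discrete & Computational Geometry, 1993.

[3] M. Bădoiu, A. Czumaj, P. Indyk, C. Sohler. Facility location in sublinear time. ICALP 2005.

[4] S. Baswana. Streaming algorithm for graph spanners: single pass and constant processing time per edge. Information Processing Letters, 2008.

[5] S. Bhattacharya, M. Costa, E. Farokhnejad. Fully dynamic $k$-median with near-optimal update time and recourse. arXiv:2411.03121.

[6] S. Bhattacharya, S. Lattanzi, N. Parotsidis. Efficient and stable fully dynamic facility location. NeurIPS 2022.

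[7] V. Cohen-Addad, N. Hjuler, N. Parotsidis, D. Saulpic, C. Schwiegelshohn. Fully dynamic consistent facility location. NeurIPS 2019.

[8] A. Czumaj, A. Filtser, S. H.-C. Jiang, R. Krauthgamer, P. Veselý, M. Yang. Streaming facility location in high dimension via geometric hashing. arXiv:2204.02095.

[9] A. Czumaj, G. Gao, S. H.-C. Jiang, R. Krauthgamer, P. Veselý. Fully-scalable MPC algorithms for clustering in high dimension. ICALP 2024.

[10] M. Elkin. Streaming and fully dynamic centralized algorithms for constructing and maintaining sparse spanners. ACM Transactions on Algorithms, 2011.

[11] M. Elkin, O. Neiman. Efficient algorithms for constructing very sparse spanners and emulators. SODA 2017.

[12] C. Fan. Dynamic $k$-median with worst-case update time and recourse. arXiv:2611.17296.

[13] H. Fichtenberger, M. Henzinger, A. Wiese. On fully dynamic constant-factor approximation algorithms for clustering problems. arXiv:2112.07217.

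[14] X. Guo, J. Kulkarni, S. Li, J. Xian. The power of recourse: better algorithms for facility location in online and dynamic models. arXiv:2002.10658.

[15] R. R. Mettu, C. G. Plaxton. The online median problem. SIAM Journal on Computing, 2003.

[16] A. Meyerson. Online facility location. FOCS 2001.

[17] G. L. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. SPAA 2013.

[18] D. B. Shmoys, É. Tardos, K. Aardal. Approximation algorithms for facility location problems. STOC 1997.

[19] M. Thorup, U. Zwick. Approximate distance oracles. Journal of the ACM, 2005.
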